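# The Price of Local Curvature: Optimal Round Complexity of Vertical Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton methods for vertical federated learning (VFL) try to save communication rounds by letting each party learn a metric for its own features. We determine, up to logarithmic factors, how much can be saved on quadratic objectives. Suppose that $q$ parties hold $m$ features each, a round delivers $k\le m$ gradients, and some unknown choice of local metrics has condition number at most $\kappa$. With $\rho=m/k$, the minimax number of rounds is $\widetilde\Theta(\rho+R)$, where

$$R=\min\Big\{\sqrt{\rho\kappa},\ \sqrt{q\kappa},\ \kappa,\ (\rho q\kappa)^{1/3},\ \rho q\Big\}.$$

If every party's features are whitened up to a constant factor, it is $\widetilde\Theta(R)$. The rate $\sqrt{\rho\kappa}$ comes from a new algorithm in which the parties learn their metrics locally and exchange two extra scalars per metric update. The lower bound holds for all randomized gradient protocols, with no restriction on spans or memory. In particular, the rate $\sqrt\kappa$ of the best local metrics cannot in general be reached when those metrics are unknown.

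## 1 Introduction

In VFL, several organizations hold different features of the same samples and fit a joint model. Evaluating a gradient requires summing partial predictions across all of them, so the number of aggregation rounds is a basic cost of training.

Curvature information is a natural way to lower this cost. Yang et al. (2019) maintain a global quasi-Newton matrix, which requires transmitting gradient differences. The AsySQN framework of Zhang et al. (2021) avoids that overhead by having each party build its own matrix, so that the joint metric is block diagonal. Their experiments show large savings in rounds. Their convergence bounds use the local matrices only through their extreme eigenvalues, and so do not explain the savings.

The natural benchmark is the smallest condition number $\kappa$ that a block-diagonal metric can achieve. Given that metric, conjugate gradients (CG) needs $\widetilde O(\sqrt\kappa)$ rounds. Without it, several weaker bounds are known. Block Jacobi scaling has condition number at most $q\kappa$ (van der Sluis, 1969; Demmel, 2023). It is also at most $\kappa^2$, by an argument of Jambulapati et al. (2023). Removing large eigenvalues gives a cube-root rate (Axelsson and Lindskog, 1986; Spielman and Woo, 2009).

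Other work learns the metric. For blocks of size one, Jambulapati et al. (2023) compute a nearly optimal one with $\widetilde O(\kappa^{3/2})$ products and ask for $\widetilde O(\sqrt\kappa)$. Kunstner et al. (2023) obtain the rate $\sqrt d\,\kappa$ for general strongly convex functions in dimension $d$. Doğan et al. (2025) optimize block-diagonal metrics by geodesic gradient descent, with guarantees for the Frobenius condition number.

These results leave a gap between $\sqrt\kappa$ and $\kappa$. The lower bounds for feature-partitioned methods (Chen et al., 2017) and for matrix-vector algorithms (Braverman et al., 2020; Dereziński et al., 2026) do not close it. They concern the ordinary condition number and do not measure the cost of not knowing the metric.

We close the gap for all values of the parameters. Our contributions are the following.

- We give an algorithm that reaches $\widetilde O(\rho+\sqrt{\rho\kappa})$ rounds for any number of parties. For example, if $k=1$, $m=\sqrt\kappa$ and $q\ge\kappa^{3/2}$, the bounds above give $\kappa$ rounds, while ours gives the optimal $\kappa^{3/4}$.
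- We give a second algorithm that reaches the block Jacobi and cube-root rates from gradients alone, at an additive cost of $\widetilde O(\rho)$.
- We prove a matching lower bound in all five regimes of $R$ with one construction. It also shows that constant-factor knowledge of the local Hessians removes only the additive term $\rho$.

## 2 Methodology

### 2.1 Problem Formulation

There are $q\ge2$ parties. Party $\ell$ holds $X_\ell\in\mathbb R^{n\times m}$, all parties hold the labels $y$, and $d=qm$. We study

$$\min_{w\in\mathbb R^d} f(w)=\frac1{2n}\Big\|\sum_{\ell=1}^qX_\ell w_\ell-y\Big\|^2+\frac\lambda2\|w\|^2=\frac12w^\top Aw-b^\top w+f(0),\tag{P}$$

where $\lambda\ge0$ and $A=X^\top X/n+\lambda I\succ0$. Every pair $(A,b)$ with $A\succ0$ arises in this way. Problem (P) covers ridge regression, least squares support vector machines, and the Newton systems of regularized logistic regression.

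A point $w$ is *$\epsilon$-accurate* if $f(w)-f^*\le\epsilon(f(0)-f^*)$. Aggregating $\sum_\ell X_\ell v_\ell$ gives each party its block of $\nabla f(v)$, or equivalently of $Av$.

**Definition 1.** A *protocol of width $k$*, where $1\le k\le m$, obtains $\nabla f$ at $k$ points in each round. The points and the output may be arbitrary functions of all earlier answers and of random coins. Arithmetic is exact. We write $\rho=m/k$.

Below, $\mathcal D(M)$ is the block-diagonal part of $M$, and $\langle M,N\rangle=\operatorname{tr}(MN)$ for symmetric matrices. The letter $g$ always denotes a fresh $N(0,I_d)$ vector. The *block covariance* of vectors $z_1,\dots,z_s$ is $\mathcal D(\frac1s\sum_jz_jz_j^\top)$, and each party can compute its block alone.

We use sample sizes $s(r)=\lceil c_0(r+\iota)\rceil$. Here $c_0$ is the constant of Lemma 1, $\iota=\ln(2n_{\rm est}/\delta)$, $\delta$ is the failure probability, and $n_{\rm est}$ is the number of times the analysis invokes Lemma 1. For both algorithms $n_{\rm est}$ is at most $2q$ times the number of iterations.

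### 2.2 Learning the Local Metrics

To improve its metric, a party must tell directions of high curvature from directions of low curvature. Sampling the former takes few rounds, so we draw enough samples to estimate an $m\times m$ covariance. Sampling the latter takes about as long as solving the problem, so we draw only about $k$ samples and cover the unsampled directions with a multiple of the identity. This inflates the trace by a factor $O(\rho)$, and the analysis shows that the condition number suffers only the same factor.

The parameters $\mu,L,\kappa$ below are those of Assumptions 1 and 2.

> **Algorithm 1: Local metric balancing**
>
> Let $p$ be the least even integer with $p\ge\log_2d$. Set $K=10^5\rho\kappa$, $Q=I$ and $\sigma=L$. While $\sigma>\mu$, do the following with $B=Q^\top(A+\sigma I)Q$.
>
> 1. Let $\hat S$ be the block covariance of $s(m)$ vectors $B^{p/2}g$. Aggregate $\operatorname{tr}\hat S$ and put $u=(2\operatorname{tr}\hat S)^{1/p}$.
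> 2. Take a Chebyshev approximant $\pi$ of degree $O(\sqrt K\log p)$ with $|1-x\pi(x)|\le\frac1{2p}$ on $[\frac u{8K},u]$. Let $\hat C$ be the block covariance of $s(k)$ vectors $\pi(B)^{p/2}g$.
> 3. Party $\ell$ sets $\hat M_\ell=\hat C_\ell+\frac1k(\operatorname{tr}\hat C_\ell)I$. Aggregate $\operatorname{tr}\hat M$. Put $\tilde S=\hat S/\operatorname{tr}\hat S$ and $\tilde M=\hat M/\operatorname{tr}\hat M$.
> 4. Party $\ell$ finds the positive definite solution of $\Pi_\ell(\tilde S_\ell+\tilde M_\ell/30)\Pi_\ell=\tilde S_\ell$.
> 5. Set $Q_\ell\leftarrow Q_\ell(I-\Pi_\ell/2)^{1/(2p)}$ and $\sigma\leftarrow(4/5)^{1/p}\sigma$.
>
> Output the block-diagonal matrix $Q$.

Decreasing a shift is a standard homotopy, also used by Jambulapati et al. (2023). The comparison of normalized Gram matrices from the two ends of the spectrum appears in the gradient formula of Doğan et al. (2025). The matrix $\Pi_\ell$ is the classical optimal transport map between two Gaussians. The new ingredients are the unequal sample sizes and the use of this map to tolerate the crude estimate $\hat M$.

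### 2.3 Local Metrics with a Low-Rank Correction

With fewer parties, it pays to learn part of the coupling explicitly. Algorithm 2 maintains $A=H+E$, where $H\succeq0$ is known and has low rank, and $0\preceq E\preceq W$ for a block-diagonal $W$. Its last step is randomized Nyström approximation with power iteration (Halko et al., 2011; Frangella et al., 2023).

> **Algorithm 2: Peeling with rank parameter $r$**
>
> Set $H=0$ and $W=LI$. Let $j\ge0$ be the least integer with $d(3/4)^{2j+1}\le1$. Repeat $\lceil\log_2(L/\mu)\rceil$ times, with $E=A-H$.
>
> 1. Let $\hat F$ be the block covariance of $s(m)$ vectors $EW^{-1/2}g$.
> 2. Set $W\leftarrow W/2+(8d/r)\hat F$.
> 3. Put $B=W^{-1/2}EW^{-1/2}$ and let $\Omega$ have $s(r+1)$ columns $B^jg$. Set $\hat B=B\Omega(\Omega^\top B\Omega)^\dagger\Omega^\top B$ and $H\leftarrow H+W^{1/2}\hat BW^{1/2}$.
>
> Output $H+W$.

Both algorithms are followed by preconditioned CG. With preconditioned condition number $K'$, it finds an $\epsilon$-accurate point in $O(\sqrt{K'}\log(2/\epsilon))$ rounds.

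## 3 Convergence Analysis

### 3.1 Preliminaries

**Assumption 1.** $\mu I\preceq A\preceq LI$ for known $0<\mu<L$.

**Assumption 2.** For a known $\kappa\ge1$, there is an unknown block-diagonal $W_*$ with $A\preceq W_*\preceq\kappa A$.

**Assumption 3 (local whitening).** $\frac14I\preceq\mathcal D(A)\preceq4I$.

Assumption 3 is used only where stated. It holds after a local change of variables whenever each party knows its own Hessian block within a factor of four.

Applying $\mathcal D$ to Assumption 2 gives $\mathcal D(A)\preceq W_*\preceq\kappa\mathcal D(A)$. Cauchy–Schwarz gives $A\preceq q\mathcal D(A)$. Hence

$$\kappa^{-1}\mathcal D(A)\preceq A\preceq\min\{\kappa,q\}\,\mathcal D(A).\tag{1}$$

The notation $\widetilde O$ hides factors polylogarithmic in $d$, $\kappa$, $L/\mu$, $1/\epsilon$ and $1/\delta$. We set

$$R=\min\Big\{\sqrt{\rho\kappa},\ \sqrt{q\kappa},\ \kappa,\ (\rho q\kappa)^{1/3},\ \rho q\Big\}.\tag{2}$$

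### 3.2 Convergence Analyses

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 uses $\widetilde O(\rho+\sqrt{\rho\kappa})$ rounds. With probability at least $1-\delta$, its output satisfies $\operatorname{cond}(Q^\top AQ)\le4\cdot10^5\rho\kappa$.

**Theorem 2.** Under Assumptions 1 and 2, for every integer $r\ge1$, Algorithm 2 uses $\widetilde O(\rho+r/k)$ rounds. With probability at least $1-\delta$, its output satisfies $A\preceq H+W\preceq(2+24\kappa d/r)A$.

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Suppose that a $t$-round protocol of width $k$ returns a $\frac12$-accurate point with probability at least $\frac23$ on every instance of a class.

(a) For the class given by Assumptions 2 and 3, we have $t\ge cR-1$.

(b) For the class given by Assumptions 1 and 2, with $L/\mu\ge C(\kappa+\rho)^2$, we have $t\ge c(\rho+R)-1$.

**Theorem 4 (optimal round complexity).** Let $q\ge2$, $1\le k\le m$, $\kappa\ge1$, $\epsilon\le\frac12$ and $\delta\le\frac13$. Under Assumptions 1 and 2, an $\epsilon$-accurate point can be found with probability $1-\delta$ in $\widetilde O(\rho+R)$ rounds. Under Assumptions 2 and 3, $\widetilde O(R)$ rounds suffice. Thus both parts of Theorem 3 are tight up to logarithmic factors.

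**Remark 1.** Each term of (2) is the minimum in some regime. The formula is symmetric in $\rho$ and $q$.

| Regime | $R$ | Optimal method under Assumption 3 |
|---|---|---|
| $\rho\le\kappa$ and $q\ge\sqrt{\rho\kappa}$ | $\sqrt{\rho\kappa}$ | Algorithm 1, then CG |
| $q\le\kappa$ and $\rho\ge\sqrt{q\kappa}$ | $\sqrt{q\kappa}$ | CG |
| $\rho,q\ge\kappa$ | $\kappa$ | CG |
| $\rho q\le\sqrt\kappa$ | $\rho q$ | Read all of $A$ |
| Otherwise | $(\rho q\kappa)^{1/3}$ | Low-rank correction, then CG |

In the second and third regimes, no quasi-Newton update improves the worst-case order of whitened CG, however much memory it uses. In the first regime, learning better local metrics can give a polynomial gain.

**Remark 2.** For every fixed $\eta>0$, Theorem 3(a) remains true when the diagonal blocks of $A$ are supplied to relative accuracy $\eta$. The constant $c$ then depends on $\eta$ (see Appendix C). With $k=1$ the theorem counts gradient evaluations under any schedule, so it also applies to asynchronous protocols that evaluate gradients at stale points.

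## 4 Complexity Analyses

### 4.1 Computation Complexity Analysis

In Algorithm 1, a round costs each party $O(k(nm+m^2))$ operations. Each of the $O(\log d\,\log(2L/\mu))$ metric updates costs a further $\widetilde O(m^3)$. No matrix larger than $m\times m$ is factored.

Algorithm 2 also stores a factor of $H$ with $\widetilde O(r)$ columns, split by rows among the parties. It applies $(H+W)^{-1}$ through the Woodbury identity.

### 4.2 Communication Complexity Analysis

In a round, each party contributes $nk$ numbers to the aggregation. Algorithm 1 adds two scalars per metric update, and CG adds $O(1)$ scalars per round. Algorithm 2 adds $\widetilde O(r)$ inner products per queried vector and $\widetilde O(r^2)$ in total for its Gram matrices.

In the first regime of Remark 1, Theorem 4 gives the trade-off between the number of rounds and their size:

$$(\text{rounds})^2\times k=\widetilde\Theta(m\kappa).$$

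The benchmark $\sqrt\kappa$ is reached at $k=m$, whereas the total traffic is smallest at $k=1$.

## 5 Privacy Security Analysis

Both algorithms communicate only through sums of local quantities, so they can use the masked aggregation of Zhang et al. (2021). That paper observes that a single partial prediction is unchanged by a rotation of the local features and weights. Here the same holds for the entire transcript.

**Proposition 1.** Let $O$ be block diagonal and orthogonal. The messages of Algorithms 1 and 2, and of the subsequent CG iterations, have the same joint law on data $X$ and on data $XO$.

*Proof.* Couple the two runs by replacing each $g$ with $O^\top g$. All steps consist of sums, products, block-diagonal parts, traces and spectral functions. By induction, every vector $v\in\mathbb R^d$ is replaced by $O^\top v$, and every $d\times d$ matrix $M$ by $O^\top MO$. The messages are the vectors $X_\ell v_\ell$, local traces and local inner products, none of which changes. ∎

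This is only a non-identifiability statement. It does not protect $X_\ell X_\ell^\top$.

## 6 Conclusion

For quadratic VFL objectives, the minimax number of gradient rounds is $\widetilde\Theta(\rho+R)$, and it is $\widetilde\Theta(R)$ after local whitening. In large dimension, whitened parties pay a factor $\sqrt{\min\{m/k,\,q,\,\kappa\}}$ for not knowing the best local metrics.

Our algorithms are synchronous and their constants are not optimized. The lower bound concerns gradient access. It does not cover mini-batch gradients, exactly known local Hessians, or arbitrary messages computed from the raw data.

## Appendix A: Proof of Theorem 1

We first give a sampling lemma and a lemma on a single metric update.

**Lemma 1.** There is an absolute constant $c_0$ with the following property. Let $\hat\Sigma$ be the empirical second moment of $s$ independent $N(0,\Sigma)$ vectors. Suppose that either $\tau>0$ and $\operatorname{tr}\big(\Sigma(\Sigma+\tau I)^{-1}\big)\le r$, or $\tau=0$ and $\operatorname{rank}\Sigma\le r$. If $r\ge1$ and $s\ge c_0(r+\iota)$, then with probability at least $1-2e^{-\iota}$,

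$$\tfrac12(\Sigma+\tau I)\preceq\hat\Sigma+\tau I\preceq\tfrac32(\Sigma+\tau I),\qquad\tfrac12\operatorname{tr}\Sigma\le\operatorname{tr}\hat\Sigma\le\tfrac32\operatorname{tr}\Sigma.$$

*Proof.* Consider a Gaussian covariance of norm at most $1$ and trace at most $r$. By Koltchinskii and Lounici (2017), its empirical estimate has operator-norm error $O\big(\sqrt{(r+\iota)/s}+(r+\iota)/s\big)$ with probability at least $1-e^{-\iota}$. Apply this to the samples multiplied by $(\Sigma+\tau I)^{-1/2}$, working on the range of $\Sigma$ if $\tau=0$. The trace bound is Bernstein's inequality for a weighted sum of $\chi^2$ variables. ∎

For $B\succ0$ define

$$\Psi(B)=\operatorname{tr}B^p\cdot\operatorname{tr}B^{-p},\qquad S=\frac{\mathcal D(B^p)}{\operatorname{tr}B^p},\qquad C=\frac{\mathcal D(B^{-p})}{\operatorname{tr}B^{-p}}.$$

Since $d^{1/p}\le2$, we have $\operatorname{cond}(B)\le\Psi(B)^{1/p}\le4\operatorname{cond}(B)$.

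**Lemma 2.** Suppose that $B\preceq Z\preceq\kappa B$ for a block-diagonal $Z$. Let $\tilde S,\tilde M$ be block-diagonal matrices of trace one with

$$\tfrac13S\preceq\tilde S\preceq3S,\qquad C\preceq24\rho\,\tilde M.\tag{3}$$

Let $\Pi$ be as in Step 4 of Algorithm 1, and put $D=(I-\Pi/2)^{1/(2p)}$. Then $\Psi(DBD)\le2\Psi(B)$. If $\Psi(B)\ge K^p$, then $\Psi(DBD)\le\frac34\Psi(B)$.

*Proof.* Put $Y=\tilde S+\tilde M/30$, so that

$$\Pi=Y^{-1/2}\big(Y^{1/2}\tilde SY^{1/2}\big)^{1/2}Y^{-1/2}.$$

We have $Y^{1/2}\tilde SY^{1/2}\preceq Y^2$, and the square root is operator monotone. Hence $0\prec\Pi\preceq I$.

The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(DBD)^p\le\operatorname{tr}(D^{2p}B^p)$ for positive definite $D,B$ and $p\ge1$. Apply it to $(D,B)$ and to $(D^{-1},B^{-1})$. Since $\Pi$ is block diagonal and $(I-\Pi/2)^{-1}\preceq I+\Pi$, we obtain

$$\Psi(DBD)\le\big(1-\tfrac12\langle\Pi,S\rangle\big)\big(1+\langle\Pi,C\rangle\big)\Psi(B).\tag{4}$$

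This proves the first claim.

Next we bound $\langle\Pi,S\rangle$ from below. The matrices $Y^{1/2}\tilde SY^{1/2}$ and $\tilde S^{1/2}Y\tilde S^{1/2}$ have the same spectrum, and the latter dominates $\tilde S^2$. Therefore

$$\langle\Pi,Y\rangle=\operatorname{tr}\big(\tilde S^{1/2}Y\tilde S^{1/2}\big)^{1/2}\ge\operatorname{tr}\tilde S=1.$$

It follows that $\langle I-\Pi,\tilde S\rangle\le\langle\Pi,\tilde M\rangle/30\le1/30$. By (3),

$$\langle\Pi,S\rangle\ge9/10.\tag{5}$$

Finally we bound $\langle\Pi,C\rangle$ from above. By (3) and the equation $\Pi Y\Pi=\tilde S$,

$$\Pi C\Pi\preceq24\rho\,\Pi\tilde M\Pi\preceq720\rho\,\tilde S\preceq2160\rho\,S.$$

Cauchy–Schwarz for the matrices $Z^{1/2}C^{1/2}$ and $Z^{-1/2}\Pi C^{1/2}$ gives

$$\langle\Pi,C\rangle^2\le\langle C,Z\rangle\langle\Pi C\Pi,Z^{-1}\rangle\le2160\rho\,\langle C,Z\rangle\langle S,Z^{-1}\rangle.$$

Now $Z$ is block diagonal, $Z^{-1}\preceq B^{-1}$ and $Z\preceq\kappa B$. Hölder's inequality and $d^{1/p}\le2$ give

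$$\langle S,Z^{-1}\rangle\le\frac{\operatorname{tr}B^{p-1}}{\operatorname{tr}B^p}\le\frac2{(\operatorname{tr}B^p)^{1/p}},\qquad\langle C,Z\rangle\le\kappa\frac{\operatorname{tr}B^{-(p-1)}}{\operatorname{tr}B^{-p}}\le\frac{2\kappa}{(\operatorname{tr}B^{-p})^{1/p}}.$$

If $\Psi(B)\ge K^p$, then $\langle\Pi,C\rangle^2\le8640\rho\kappa/K<0.09$. Together with (5), this bounds the factor in (4) by $0.55\cdot1.3<3/4$. ∎

**Proof of Theorem 1.** We show by induction that $\Psi(B)\le\frac52K^p$ at the start of each iteration and at termination, as long as every application of Lemma 1 succeeds. Initially $\operatorname{cond}(B)\le2$, so $\Psi(B)\le8^p$. Assume the bound at the start of an iteration. Then $\operatorname{cond}(B)\le2K$.

*High curvature.* Apply Lemma 1 to each block with $\tau=0$ and $r=m$. This gives $\frac12\mathcal D(B^p)\preceq\hat S\preceq\frac32\mathcal D(B^p)$, and hence the first part of (3). It also gives $\|B\|\le u\le(3d)^{1/p}\|B\|\le4\|B\|$. The spectrum of $B$ therefore lies in $[u/(8K),u]$, and so

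$$\tfrac12B^{-p}\preceq\pi(B)^p\preceq2B^{-p}.$$

*Low curvature.* Let $\Sigma_\ell$ be the $\ell$-th diagonal block of $\pi(B)^p$. Apply Lemma 1 with $\tau=\operatorname{tr}\Sigma_\ell/k$ and $r=k$. This gives

$$\Sigma_\ell\preceq2\hat C_\ell+\tau I\preceq2\hat M_\ell,\qquad\operatorname{tr}\hat M_\ell=(1+\rho)\operatorname{tr}\hat C_\ell\le3\rho\operatorname{tr}\Sigma_\ell.$$

Thus $\mathcal D(B^{-p})\preceq4\hat M$ and $\operatorname{tr}\hat M\le6\rho\operatorname{tr}B^{-p}$. This is the second part of (3).

*The update.* The matrix $Z=Q^\top(W_*+\sigma I)Q$ is block diagonal and satisfies $B\preceq Z\preceq\kappa B$, so Lemma 2 applies. Decreasing $\sigma$ then multiplies each ordered eigenvalue by a factor in $[(4/5)^{1/p},1]$, and hence multiplies $\Psi$ by at most $5/4$. If $\Psi(B)\ge K^p$, the whole iteration multiplies $\Psi$ by at most $15/16$. Otherwise the new value is at most $\frac52K^p$. This completes the induction.

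At termination $\sigma\le\mu$, so $A\preceq A+\sigma I\preceq2A$ and $\operatorname{cond}(Q^\top AQ)\le4K$. Each application of Lemma 1 uses fresh samples, so a union bound gives failure probability at most $\delta$.

There are $O(p\log(2L/\mu))$ iterations. Each uses $\frac p2\big(\lceil s(m)/k\rceil+\lceil s(k)/k\rceil\deg\pi\big)$ rounds. The total is

$$O\Big(p^2\log(2L/\mu)\,\big(\rho+\iota\sqrt{\rho\kappa}\,\log p\big)\Big).\qquad∎$$

## Appendix B: Proof of Theorem 2

We first analyze Step 3 of Algorithm 2.

**Lemma 3.** Suppose that $B\succeq0$ has at most $r$ eigenvalues above $3/4$. Then $\hat B\succeq0$, and $0\preceq B-\hat B\preceq I$ with probability at least $1-2e^{-\iota}$.

*Proof.* Let $P$ be the orthogonal projector onto the range of $B^{1/2}\Omega$. Then $\hat B=B^{1/2}PB^{1/2}$, so $0\preceq\hat B\preceq B$ and $\|B-\hat B\|=\|(I-P)B(I-P)\|$.

The columns of $B^{1/2}\Omega$ are independent $N(0,\Sigma)$ vectors with $\Sigma=B^{2j+1}$. Moreover,

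$$\operatorname{tr}\big(\Sigma(\Sigma+I)^{-1}\big)\le r+d(3/4)^{2j+1}\le r+1.$$

Apply Lemma 1 with $\tau=1$. A unit vector $x$ with $Px=0$ has $x^\top\hat\Sigma x=0$, and hence $x^\top B^{2j+1}x\le1$. Jensen's inequality gives $x^\top Bx\le1$. ∎

**Proof of Theorem 2.** We show that each iteration preserves $H\succeq0$ and $0\preceq E\preceq W$. Both hold initially. Let $W$ and $W'$ be the metrics before and after Step 2, and put $F=\mathcal D(EW^{-1}E)$. Lemma 1 gives $\frac12F\preceq\hat F\preceq\frac32F$.

The scalar inequality $x\le\frac14+x^2$ yields $E\preceq W/4+EW^{-1}E$. Since $W'\succeq W/2$, the matrix $B$ of Step 3 satisfies

$$B\preceq\tfrac12I+N,\qquad N=W'^{-1/2}EW^{-1}EW'^{-1/2}\succeq0.$$

We have $F\preceq2\hat F\preceq\frac r{4d}W'$. As $W'$ is block diagonal, $\operatorname{tr}N=\langle W'^{-1},F\rangle\le r/4$. So at most $r$ eigenvalues of $B$ exceed $3/4$, and Lemma 3 restores the invariant.

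The invariant also gives $EW^{-1}E\preceq E\preceq A$. Hence $F\preceq\mathcal D(A)$ and

$$W'\preceq W/2+12(d/r)\mathcal D(A).$$

After the last iteration, (1) gives

$$W\preceq\mu I+24(d/r)\mathcal D(A)\preceq(1+24\kappa d/r)A.$$

Since $H\preceq A$ and $A=H+E\preceq H+W$, the claimed inequalities follow. A union bound gives the probability. Each iteration uses $\lceil s(m)/k\rceil+(j+1)\lceil s(r+1)/k\rceil$ rounds, with $j=O(\log d)$. ∎

## Appendix C: Proof of Theorem 3

We place a hard Wishart system on a random subspace of $\mathbb R^d$. A block-diagonal metric can then repair its small eigenvalues $k$ at a time. The block restrictions of $k$ eigenvectors span at most $qk$ of the $qm$ dimensions, so they see only a small fraction of the high curvature.

Let $N\ge1200k$. Let $G$ be a standard Gaussian matrix of size $(N+k+1)\times N$, and put $\Sigma=G^\top G$. Write $\mathcal W_a(\nu)$ for the standard $a\times a$ Wishart law with $\nu$ degrees of freedom. We use three known facts.

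**(F1)** (Muirhead, 1982, Section 3.2.) Let $M\sim\mathcal W_a(\nu)$ with $\nu\ge a$, and let $M_{11}$ be its leading $k\times k$ block. The matrices

$$M_{11},\qquad M_{21}M_{11}^{-1/2},\qquad M_{22}-M_{21}M_{11}^{-1}M_{12}$$

are independent. Their laws are $\mathcal W_k(\nu)$, standard Gaussian, and $\mathcal W_{a-k}(\nu-k)$. Also $1/(M^{-1})_{1,1}\sim\chi^2_{\nu-a+1}$, and $\mathbb EM^{-1}=I/(\nu-a-1)$ if $\nu>a+1$.

**(F2)** We have $\mathbb E\|G\|\le\sqrt{N+k+1}+\sqrt N$, $\mathbb E\|G^\dagger\|\le e\sqrt{N+k+1}/(k+1)$ and $\mathbb E\operatorname{tr}\Sigma^{-1}=N/k$ (Halko et al., 2011, Section 10). By Markov's inequality there is an absolute constant $C_0\ge1$ such that, with probability at least $0.9$,

$$\|\Sigma\|\le C_0N,\qquad\|\Sigma^{-1}\|\le C_0N/k^2,\qquad\operatorname{tr}\Sigma^{-1}\le C_0N/k.\tag{6}$$

**(F3)** In $\mathbb R^{n'}$, let $\mathcal E$ be a fixed subspace of dimension at most $n_0$, and let $\mathcal F$ be a uniformly random subspace of a given dimension at most $N$. If $\sqrt N+u<\sqrt{n'}$, then with probability at least $1-2e^{-u^2/2}$ their orthogonal projectors satisfy

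$$\|P_{\mathcal E}P_{\mathcal F}\|\le\frac{\sqrt{n_0}+\sqrt N+u}{\sqrt{n'}-\sqrt N-u}.$$

To see this, write $\mathcal F$ as the range of a Gaussian matrix $G'$. The left side is at most $\|P_{\mathcal E}G'\|/\sigma_{\min}(G')$, and the singular value bounds of Davidson and Szarek (2001) apply.

The next lemma builds on the Schur complement argument of Braverman et al. (2020). We track the residual so as to count rounds of $k$ queries.

**Lemma 4.** Let an algorithm make $t$ rounds of $k$ products with $\Sigma$, where $(t+1)k\le N/1200$. Its output is $\frac12$-accurate for $\frac12z^\top\Sigma z-e_1^\top z$ with probability at most $1/5$.

*Proof.* Fix the coins and treat the output as a query in round $t+1$. By orthogonalizing and padding, assume that each round queries $k$ orthonormal directions orthogonal to all earlier ones. Let $\mathcal V_j$ be the span of the queries in the first $j$ rounds, and put $N_j=N-jk$.

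Choose an orthonormal basis, determined by the transcript, that is adapted to $\mathcal V_j\oplus\mathcal V_j^\perp$. In this basis write $e_1=(b_1,b_2)$ and define

$$M^{(j)}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},\qquad r_j=b_2-\Sigma_{21}\Sigma_{11}^{-1}b_1,\qquad\Gamma_j=b_1^\top\Sigma_{11}^{-1}b_1.$$

Both $r_j$ and $\Gamma_j$ are determined by the transcript, and

$$\Gamma_j=\max_{z\in\mathcal V_j}\big(2e_1^\top z-z^\top\Sigma z\big).$$

We claim that, given the transcript, $M^{(j)}\sim\mathcal W_{N_j}(N_j+k+1)$. This holds for $j=0$. Assume it for $j$, and rotate $\mathcal V_j^\perp$ so that the next queries are its first $k$ coordinates. The conditional law of $M=M^{(j)}$ does not change. The new answers reveal exactly $M_{11}$ and $M_{21}$. Writing $r_j=(r',r'')$, block elimination gives

$$M^{(j+1)}=M_{22}-M_{21}M_{11}^{-1}M_{12},\qquad r_{j+1}=r''-M_{21}M_{11}^{-1}r',\qquad\Gamma_{j+1}=\Gamma_j+r'^\top M_{11}^{-1}r'.$$

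Fact (F1) proves the claim for $j+1$. It also gives $\mathbb EM_{11}^{-1}=I/N_j$. So, conditionally on the first $j$ rounds,

$$\mathbb E[\Gamma_{j+1}-\Gamma_j]=\frac{\|r'\|^2}{N_j},\qquad\mathbb E\|r_{j+1}\|^2=\|r''\|^2+\frac{N_j-k}{N_j}\|r'\|^2\le\|r_j\|^2.$$

Since $\|r_0\|=1$, $\Gamma_0=0$ and $N_j\ge N/2$, we obtain $\mathbb E\Gamma_{t+1}\le2(t+1)/N\le1/(600k)$.

Success requires $\Gamma_{t+1}\ge\frac12e_1^\top\Sigma^{-1}e_1$. By (F1), $1/(e_1^\top\Sigma^{-1}e_1)\sim\chi^2_{k+2}$, which exceeds $30k$ with probability at most $1/10$. Otherwise success requires $\Gamma_{t+1}\ge1/(60k)$, which has probability at most $1/10$ by Markov's inequality. ∎

We now define the hard instance. For a small absolute constant $a\in(0,1)$, set

$$T=\lfloor aR\rfloor,\qquad N=kT,\qquad\kappa'=\frac\kappa{1+4C_0},\qquad J=\frac T{k\kappa'}\Sigma.$$

Let $U\in\mathbb R^{d\times N}$ be a uniformly random matrix with orthonormal columns, independent of $\Sigma$. Define

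$$A=I-UU^\top+UJU^\top,\qquad b=Ue_1.\tag{7}$$

**Lemma 5.** If $a$ is small enough and $T\ge1200$, then $A$ satisfies Assumptions 2 and 3 with probability at least $0.88$.

*Proof.* Condition on any $\Sigma$ satisfying (6). With $h=C_0T^2/\kappa'$, we have

$$\|J\|\le h,\qquad\|J^{-1}\|\le C_0\kappa',\qquad\operatorname{tr}J^{-1}\le C_0k\kappa'.\tag{8}$$

Put $\alpha=C_0(1+4C_0)a^2$. The five terms of (2) give, in order,

$$h\le\alpha\rho,\qquad h\le\alpha q,\qquad h\le\alpha\kappa,\qquad hN\le\alpha d,\qquad N\le ad.\tag{9}$$

Let $u^2=2\ln(100(q+N))$, which is at most $q+N$. Both $d$ and $\kappa$ are at least $R\ge1200/a$. We may therefore choose $a$ so that

$$16\alpha\le1,\qquad\max\{1,h\}\le\kappa',\qquad\sqrt N+u\le0.01\sqrt d.$$

We will apply (F3) at most $q+T$ times, always with $n'\ge d-k$. All applications succeed with probability at least $0.98$, and each then gives

$$\|P_{\mathcal E}P_{\mathcal F}\|\le\frac{\sqrt{n_0}+\sqrt N+u}{0.98\sqrt d},\qquad\|P_{\mathcal E}P_{\mathcal F}\|^2\le\frac{4(n_0+2N+q)}d.\tag{10}$$

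*Assumption 3.* Let $U_\ell$ consist of the rows of $U$ in block $\ell$, so that

$$A_{\ell\ell}=I-U_\ell U_\ell^\top+U_\ell JU_\ell^\top.$$

Apply (10) with $\mathcal E$ the $\ell$-th coordinate block and $\mathcal F=\operatorname{range}U$. Since $q\ge2$, the first bound gives $\|U_\ell\|^2\le3/4$. The second bound, (9) and $\rho\le m$ give

$$\|U_\ell JU_\ell^\top\|\le4\Big(\frac hq+\frac{2hN}d+\frac hm\Big)\le16\alpha.\tag{11}$$

Hence $\frac14I\preceq A_{\ell\ell}\preceq2I$.

*Assumption 2.* List the eigenvalues of $J$ below $1$ in increasing order. Split them into consecutive groups of size $k$, the last possibly smaller. There are at most $T$ groups.

Let $\nu_i$ be the smallest eigenvalue in group $i$. For $i\ge2$, the number $1/\nu_i$ is at most the mean of the reciprocals in group $i-1$. So (8) gives

$$\sum_i\nu_i^{-1}\le\|J^{-1}\|+\frac{\operatorname{tr}J^{-1}}k\le2C_0\kappa'.\tag{12}$$

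Let $\mathcal F_i$ be the image under $U$ of the span of the eigenvectors in group $i$. It is invariant under $A$. Let $\mathcal E_i$ be the direct sum of the projections of $\mathcal F_i$ onto the $q$ coordinate blocks. Then $\mathcal F_i\subseteq\mathcal E_i$, $\dim\mathcal E_i\le qk$, and $P_{\mathcal E_i}$ is block diagonal. Define the block-diagonal matrix

$$V=I+\sum_i\nu_i^{-1}P_{\mathcal E_i}\ \succeq\ I+\sum_i\nu_i^{-1}P_{\mathcal F_i}\ \succeq\ A^{-1}.$$

It remains to bound $V$ from above. Put $\mathcal E_i'=\mathcal E_i\cap\mathcal F_i^\perp$ and $\mathcal F_i'=\operatorname{range}U\cap\mathcal F_i^\perp$. Given $\mathcal F_i$, the space $\mathcal E_i'$ is fixed and $\mathcal F_i'$ is uniformly random in $\mathcal F_i^\perp$. By (10) and (9),

$$h\|P_{\mathcal E_i'}P_{\mathcal F_i'}\|^2\le4\Big(\frac h\rho+\frac{2hN}d+\frac hm\Big)\le16\alpha\le1.$$

Write $x\in\mathcal E_i$ as $x_1+x_2$, with $x_1\in\mathcal F_i$ and $x_2\in\mathcal E_i'$. By the invariance of $\mathcal F_i$,

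$$x^\top Ax=x_1^\top Ax_1+x_2^\top Ax_2\le\|x_1\|^2+\|x_2\|^2+h\|P_{\mathcal F_i'}x_2\|^2\le2\|x\|^2.$$

Thus $\|A^{1/2}P_{\mathcal E_i}A^{1/2}\|\le2$. With (12) and $\|A\|\le\max\{1,h\}\le\kappa'$, we get

$$\|A^{1/2}VA^{1/2}\|\le\|A\|+2\sum_i\nu_i^{-1}\le(1+4C_0)\kappa'=\kappa.$$

So $A^{-1}\preceq V\preceq\kappa A^{-1}$, and $W_*=\kappa V^{-1}$ satisfies Assumption 2. The total probability is at least $0.9\cdot0.98>0.88$. ∎

**Proof of Theorem 3.** (a) If $T<1200$, then $R<1200/a$ and the claim is trivial for small $c$. Otherwise run the protocol on (7), extending it arbitrarily to inputs outside the class. By Lemma 5 it succeeds with probability at least $\frac23\cdot0.88>\frac15$.

Reveal $U$ to the protocol. Each gradient can then be computed from one product with $\Sigma$. For $z=U^\top w$,

$$f(w)-f(0)\ge\tfrac12z^\top Jz-e_1^\top z,$$

and the two sides have the same minimum. Since $J$ is a known multiple of $\Sigma$, a $\frac12$-accurate $w$ yields a $\frac12$-accurate point for the problem of Lemma 4 after rescaling. That lemma forces $t+1>T/1200\ge aR/2400$.

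By (11), the matrix $I-U_\ell U_\ell^\top\succeq\frac14I$ approximates $A_{\ell\ell}$ to relative accuracy $64\alpha$. It depends only on $U$, so choosing $a$ smaller in terms of $\eta$ proves the first assertion of Remark 2.

(b) By (1), the instances in part (a) satisfy $\frac1{4\kappa}I\preceq A\preceq4\kappa I$. A fixed rescaling places them in the class of part (b). Hence $t+1\ge cR$.

If $\rho\ge1200$, also take $N=m$, $A=\operatorname{diag}(\Sigma/m,I)$ and $b=e_1$. This $A$ is block diagonal, so it satisfies Assumption 2. Under (6), its spectrum lies in $[1/(C_0\rho^2),C_0]$, and a fixed rescaling gives Assumption 1. The protocol therefore succeeds with probability at least $0.6$, and Lemma 4 gives $t+1\ge\rho/1200$. This inequality is trivial if $\rho<1200$. Averaging the two bounds and decreasing $c$ proves (b). ∎

## Appendix D: Proof of Theorem 4

One round gives $b$, and $\lceil\rho q\rceil$ further rounds give all of $A$. This proves the bound $O(\rho q)$ in both settings.

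Suppose that Assumptions 1 and 2 hold. Theorem 1 followed by CG uses $\widetilde O(\rho+\sqrt{\rho\kappa})$ rounds, which is also $\widetilde O(\rho+\kappa)$. Theorem 2 followed by CG uses

$$\widetilde O\big(\rho+r/k+\sqrt{\kappa d/r}\big)$$

rounds. The choice $r=m$ gives $\widetilde O(\rho+\sqrt{q\kappa})$. The choice $r=\lceil k(\rho q\kappa)^{1/3}\rceil$ gives $\widetilde O(\rho+(\rho q\kappa)^{1/3})$. The best of these protocols uses $\widetilde O(\rho+R)$ rounds.

Now suppose that Assumptions 2 and 3 hold. By (1),

$$\tfrac1{4\kappa}I\preceq A\preceq4\min\{\kappa,q\}I.$$

So Assumption 1 holds with $L/\mu\le16\kappa^2$, and plain CG uses $\widetilde O(\min\{\kappa,\sqrt{q\kappa}\})$ rounds. If $R=\sqrt{\rho\kappa}$, then $\rho\le\kappa$. Hence $\rho\le R$, and Theorem 1 gives $\widetilde O(R)$.

For the remaining term, take $r=\lceil k(\rho q\kappa)^{1/3}\rceil$. Run Step 3 of Algorithm 2 once, with $H=0$ and $W=(6d/r)I$. Since $\operatorname{tr}A\le4d$, we have $\operatorname{tr}B\le2r/3$, so at most $r$ eigenvalues of $B$ exceed $3/4$. Lemma 3 and $I\preceq4\kappa A$ give

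$$A\preceq H+W\preceq(1+24\kappa d/r)A.$$

Including CG, this protocol uses $\widetilde O(r/k+\sqrt{\kappa d/r})=\widetilde O((\rho q\kappa)^{1/3})$ rounds. ∎
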